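\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newcommand{\mnorm}[2]{|\!|\!|#1|\!|\!|_{#2}}
\newcommand{\op}[1]{\mnorm{#1}{2}}
\newcommand{\fro}[1]{\mnorm{#1}{F}}
\newcommand{\nuc}[1]{\mnorm{#1}{\mathrm{nuc}}}
\newcommand{\ip}[2]{\langle\!\langle #1,\,#2\rangle\!\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ts}{\Theta^*}
\newcommand{\That}{\widehat{\Theta}}
\newcommand{\Loss}{\mathcal{L}_n}
\newcommand{\X}{X^{(i)}}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator*{\argmin}{argmin}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{A Short Proof of the Error Bound for\\ Individualized Rank Aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In collaborative ranking one estimates a matrix of user preferences from
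pairwise comparisons. Lu and Negahban showed that maximum likelihood with a
nuclear norm penalty does this at the same rate as matrix completion. We give a
short and self-contained proof of their theorem. By keeping the penalty inside
the empirical process, we obtain a single nonnegative random variable that
controls the error. Its mean is so small that Markov's inequality finishes the
argument. No restricted strong convexity lemma, cone condition, peeling or
concentration inequality for empirical processes is needed, and the one random
matrix estimate follows from a few lines about walks in a graph.
\end{abstract}

\section{Introduction}

People often reveal their tastes by choosing one item over another, and
different people choose differently. Collaborative ranking pools such choices
to produce a separate ranking for each user. Pooling helps when the matrix of
scores that users assign to items is close to low rank. Lu and
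Negahban~\cite{LN} proved that a convex program then estimates a rank $r$
matrix of dimension $d$ from $n$ comparisons with squared error of order
$rd\log d/n$. They also covered matrices that are only approximately of low
rank. The purpose of this report is to prove their theorem by elementary means.

\paragraph{Past Work}
The proof in~\cite{LN} follows the restricted strong convexity method of
Negahban and Wainwright~\cite{NW12}. A bound on the gradient first confines the
error to a cone-like set. The empirical quadratic form is then bounded below by
combining bounded differences, symmetrization, contraction, a matrix Bernstein
inequality and peeling. Errors outside the range of that bound are treated
separately. Negahban, Oh, Thekumparampil and Xu~\cite{NOTX} extend the theorem
to other sampling schemes and choice models, again through restricted strong
convexity. The estimator has recently been used to initialize a ranking
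procedure for language models~\cite{LSS}.

A second approach, which we share, uses the curvature of the expected loss and
the Lipschitz property of the observed loss~\cite{vdG}. For the nuclear norm it
is developed by Koltchinskii~\cite{Kol} and by Alquier, Cottet and
Lecu\'e~\cite{ACL}. Both apply a concentration inequality on localized sets and
then peel. Chinot, Lecu\'e and Lerasle~\cite{CLL} replace peeling by a
homogeneity argument. Their analysis of the penalized estimator assumes a
subgaussian design, and it still needs a deviation bound on a localized set
whose radii solve two auxiliary equations. Davenport et al.~\cite{DPVW} use
contraction and Markov's inequality without localizing, but they work on a
fixed nuclear norm ball and obtain the slower rate $n^{-1/2}$ for the squared
error.

Localizing by a negative term inside the supremum is the idea behind the offset
Rademacher complexity of Liang, Rakhlin and Sridharan~\cite{LRS}; see
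also~\cite{Zhang} for offsets that come from a regularizer. Kanade, Rebeschini
and Va\v{s}kevi\v{c}ius~\cite{KRV} derive high probability bounds in that
framework from an additional concentration inequality.

\paragraph{Our contributions}
We observe that no such concentration step is needed here. After contraction,
the nuclear norm offset makes the supremum \emph{equal to zero} unless one
random matrix has operator norm above the regularization parameter. That event
is rare, so the expected supremum is smaller than the target error by a power
of $d$. This gives the required probability directly.

The proof rests on three short lemmas, all proved in full.
Lemma~\ref{lem:compare} merges symmetrization with the Ledoux--Talagrand
contraction argument~\cite{LT}, in the form with an additive term used by Meir
and Zhang~\cite{MZ}. Lemma~\ref{lem:matrix} is an estimate of matrix Bernstein
type~\cite{Tropp}, which we obtain directly by Wigner's moment method.
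Lemma~\ref{lem:nuclear} is the usual decomposition of the nuclear
norm~\cite{RFP,NW12}. These tools are classical. The contribution is the way
they are combined, which removes the other steps of the earlier proofs.

Sections~\ref{sec:model} and~\ref{sec:estimate} describe the model and the
estimator. Section~\ref{sec:main} states the theorem and
Section~\ref{sec:proof} proves it. The printed statement in~\cite{LN} has two
slips, concerning the scale of the constraint and the range of the
regularization parameter. We resolve both as the proof in~\cite{LN} does. The
appendix, which the proof does not use, shows that the statement is false
without either correction.

\paragraph{Notation:}
We write $[n]=\{1,\dots,n\}$, $x_+=\max(x,0)$ and
$\ip{A}{B}=\trace(A^TB)$. Standard basis vectors are denoted by $e_k$. The
singular values of $A$ are $\sigma_1(A)\ge\sigma_2(A)\ge\cdots$, and its
operator, Frobenius, nuclear and largest-entry norms are $\op{A}$, $\fro{A}$,
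$\nuc{A}$ and $\|A\|_\infty$. We use the inequalities
$\ip{A}{B}\le\nuc{A}\op{B}$ and
$\nuc{A}\le\sqrt{\operatorname{rank}A}\,\fro{A}$ without comment.

\section{Problem Statement and Model}
\label{sec:model}

\subsection{Data and Observation Model}
There are $d_1\ge1$ users and $d_2\ge2$ items, and $d=(d_1+d_2)/2$. The unknown
score matrix $\Ts$ lies in
\[
\Omega=\Big\{A\in\R^{d_1\times d_2}:\
\|A\|_\infty\le\frac{\alpha}{\sqrt{d_1d_2}},\
\text{every row of $A$ sums to zero}\Big\}.
\]
We observe $n$ independent comparisons. In the $i$th, a triple
$(k(i),l(i),j(i))$ is drawn uniformly from $[d_1]\times[d_2]\times[d_2]$. User
$k(i)$ answers $y_i=1$ if item $l(i)$ is preferred to item $j(i)$, and $y_i=0$
otherwise. The answer follows the Bradley--Terry--Luce law
\[
\prob(y_i=1\mid k(i),l(i),j(i))=\frac{\exp\ip{\Ts}{\X}}{1+\exp\ip{\Ts}{\X}},
\qquad
\X=\sqrt{d_1d_2}\;e_{k(i)}(e_{l(i)}-e_{j(i)})^T.
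\]
For $\Theta\in\Omega$ we have $|\ip{\Theta}{\X}|\le2\alpha$. If the rows of $A$
sum to zero, then
\begin{equation}\label{eq:isometry}
\E\ip{A}{\X}^2=\frac1{d_2}\sum_{k,l,j}(A_{k,l}-A_{k,j})^2=2\fro{A}^2.
\end{equation}

\paragraph{Discussion of assumptions:}
This is the model of~\cite{LN}, where uniform sampling enters through the
moment computations. Their normalization $\fro{\Ts}\le1$ will not be needed.
The data take finitely many values, so every expectation below is a finite sum.

\section{Estimation Procedure}
\label{sec:estimate}

Let $\ell_i(\Theta)=\log(1+\exp\ip{\Theta}{\X})-y_i\ip{\Theta}{\X}$ and
$\Loss=\frac1n\sum_{i=1}^n\ell_i$. The estimator is any
\begin{equation}\label{eq:estimator}
\That\in\argmin_{\Theta\in\Omega}\ \Loss(\Theta)+\lambda\nuc{\Theta}.
\end{equation}
The display defining $\Omega$ in~\cite{LN} omits the divisor $\sqrt{d_1d_2}$.
Their proof uses $\|\That\|_\infty\le\alpha/\sqrt{d_1d_2}$, which is the
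constraint imposed here.

\section{Main Results}
\label{sec:main}

Let $\psi(x)=e^x/(1+e^x)^2$, and put
\[
\delta=\sqrt{\frac{d\log d}{n}},\qquad
\kappa=\psi(2\alpha)=\frac1{4\cosh^2\alpha},\qquad
\tau_r=\sum_{j>r}\sigma_j(\Ts).
\]

\begin{theorem}\label{thm:main}
Let $n\ge1$ and $\lambda\ge32\delta$. With probability at least $1-d^{-6}$, the
error $\Delta=\That-\Ts$ satisfies
\begin{equation}\label{eq:main}
\fro{\Delta}^2\le\frac{33\,r\lambda^2}{\kappa^2}+\frac{8\lambda\tau_r}{\kappa}
\qquad\text{for every integer } r\ge1.
\end{equation}
\end{theorem}

To recover Theorem~1 of~\cite{LN}, take $\lambda=32\delta$. Since
$\kappa\le1/4$ and $33\cdot32^2+64=184^2$, we get
$\fro{\Delta}\le184\,\kappa^{-1}\max\{\sqrt r\,\delta,\sqrt{\delta\tau_r}\}$.
In particular, with probability at least $1-2/d^2$,
\begin{equation}\label{eq:LN}
\fro{\Delta}\le c_1\max\Big(\alpha,\frac1{\psi(2\alpha)}\Big)
\max\Bigg\{\sqrt{\frac{rd\log d}{n}},\
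\bigg(\sqrt{\frac{rd\log d}{n}}\sum_{j>r}\sigma_j(\Ts)\bigg)^{1/2}\Bigg\}
\end{equation}
with $c_1=184$. This is their bound, without their hypothesis $n<d^2\log d$.
For $\lambda=32K\delta$ with $K\ge1$, the same computation gives $c_1=184K$.
The statement in~\cite{LN} allows every $\lambda\ge32\delta$ with one constant,
but the proof there sets $\lambda=32\delta$. Some dependence on $\lambda$ is
unavoidable, because a very large penalty forces $\That=0$. The later version
in~\cite{NOTX} also keeps $\lambda$ in the bound.

\section{Proof of Main Result}
\label{sec:proof}

We state the three lemmas, deduce the theorem, and then prove the lemmas. Let
$\varepsilon_1,\dots,\varepsilon_n$ be independent uniform signs, independent
of the data, and set
\[
W=\frac2n\sum_{i=1}^n\varepsilon_i\X.
\]

\subsection{Proof of Theorem~\ref{thm:main}}

The first lemma replaces the fluctuation of a Lipschitz loss by a linear
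function and leaves any deterministic term unchanged.

\begin{lemma}\label{lem:compare}
Let $T\subset\R^{d_1\times d_2}$ be nonempty and bounded, and let $g:T\to\R$ be
bounded and deterministic. Let $F=\frac1n\sum_i f_i$, where $f_i:T\to\R$ is
determined by the $i$th observation and satisfies
$|f_i(A)-f_i(B)|\le|\ip{A-B}{\X}|$ for all $A,B\in T$. Then
\[
\E\sup_{A\in T}\big\{g(A)+\E F(A)-F(A)\big\}
\le\E\sup_{A\in T}\big\{g(A)+\ip{A}{W}\big\}.
\]
\end{lemma}

The other two control the matrix $W$ and the penalty.

\begin{lemma}\label{lem:matrix}
If $\delta\le1$ and $s=(\log d)/(2\delta)$, then $\E\exp(s\op{W})\le2d^9$.
\end{lemma}

\begin{lemma}\label{lem:nuclear}
For every $A\in\R^{d_1\times d_2}$ and $r\ge1$,
\[
\nuc{A}+\nuc{\Ts}-\nuc{\Ts+A}\le2\sqrt{2r}\,\fro{A}+2\tau_r.
\]
\end{lemma}

We now prove the theorem. If $\delta>1$, then
$\fro{\Delta}\le2\alpha\le1/\kappa\le\lambda/\kappa$ and \eqref{eq:main} holds.
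So assume $\delta\le1$.

For $A\in T:=\Omega-\Ts$, let $f_i(A)=\ell_i(\Ts+A)-\ell_i(\Ts)$, so that
$F(A)=\Loss(\Ts+A)-\Loss(\Ts)$. The function $x\mapsto\log(1+e^x)-y_ix$ has
derivative in $[-1,1]$, so Lemma~\ref{lem:compare} applies to the $f_i$. Its
derivative at $\ip{\Ts}{\X}$ has mean zero given $\X$, and its second
derivative $\psi$ is at least $\kappa$ on $[-2\alpha,2\alpha]$. Taylor's
theorem and~\eqref{eq:isometry} therefore give
\begin{equation}\label{eq:curvature}
\E F(A)\ge\kappa\fro{A}^2\qquad\text{for all }A\in T.
\end{equation}

Define
\[
Z=\sup_{A\in T}\Big\{\frac\kappa2\fro{A}^2-\lambda\nuc{A}-F(A)\Big\}.
\]
Taking $A=0$ shows that $Z\ge0$. We use in turn~\eqref{eq:curvature},
Lemma~\ref{lem:compare}, and $\nuc{A}\le\sqrt d\,\fro{A}$:
\begin{align*}
\E Z
&\le\E\sup_{A\in T}\Big\{\E F(A)-F(A)-\lambda\nuc{A}-\frac\kappa2\fro{A}^2\Big\}\\
&\le\E\sup_{A\in T}\Big\{\ip{A}{W}-\lambda\nuc{A}-\frac\kappa2\fro{A}^2\Big\}\\
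&\le\E\sup_{x\ge0}\Big\{(\op{W}-\lambda)_+\sqrt d\,x-\frac\kappa2x^2\Big\}
=\frac{d}{2\kappa}\,\E(\op{W}-\lambda)_+^2.
\end{align*}
We have $x_+^2\le s^{-2}e^{sx}$ for all real $x$, and $s\lambda\ge16\log d$.
Hence Lemma~\ref{lem:matrix} gives
\[
\E Z\le\frac{d}{2\kappa s^2}\cdot2d^{9}\cdot d^{-16}
=\frac1{\kappa s^2d^6}\le\frac{\lambda^2}{4\kappa}\,d^{-6},
\]
where the last step uses $s\lambda\ge16\log(3/2)>2$. By Markov's inequality,
$Z\le\lambda^2/(4\kappa)$ with probability at least $1-d^{-6}$.

Suppose that this event occurs. Since $\Ts$ is feasible
in~\eqref{eq:estimator}, we have
$F(\Delta)\le\lambda(\nuc{\Ts}-\nuc{\Ts+\Delta})$. The definition of $Z$ and
Lemma~\ref{lem:nuclear} then yield
\[
\frac\kappa2\fro{\Delta}^2\le Z+\lambda\nuc{\Delta}+F(\Delta)
\le\frac{\lambda^2}{4\kappa}+2\lambda\sqrt{2r}\,\fro{\Delta}+2\lambda\tau_r.
\]
The middle term on the right is at most
$\frac\kappa4\fro{\Delta}^2+8r\lambda^2/\kappa$. Rearranging gives
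$\fro{\Delta}^2\le(32r+1)\lambda^2/\kappa^2+8\lambda\tau_r/\kappa$, which
implies~\eqref{eq:main}.\qed

\subsection{Proof of Lemma~\ref{lem:compare}}

Fix $i$ and a bounded deterministic function $h$ on $T$. With all suprema taken
over $T$,
\begin{align*}
\E\sup_A\big\{h(A)+\E f_i(A)-f_i(A)\big\}
&\le\sup_A\big\{\tfrac12h(A)+\E f_i(A)\big\}
   +\E\sup_B\big\{\tfrac12h(B)-f_i(B)\big\}\\
&\le\E\sup_{A,B}\big\{\tfrac12h(A)+\tfrac12h(B)+f_i(A)-f_i(B)\big\}\\
&\le\E\sup_{A,B}\big\{\tfrac12h(A)+\tfrac12h(B)+\ip{A-B}{\X}\big\}\\
&=\E\sup_A\big\{h(A)+2\varepsilon_i\ip{A}{\X}\big\}.
\end{align*}
The second line uses $\sup\E\le\E\sup$. The third uses the Lipschitz
hypothesis; the absolute value can be dropped because $A$ and $B$ may be
exchanged. In the last line, the suprema over $A$ and over $B$ correspond to
$\varepsilon_i=1$ and $\varepsilon_i=-1$.

Now start from $\E\sup_A\{ng(A)+\sum_i(\E f_i(A)-f_i(A))\}$. For
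$i=1,\dots,n$ in turn, condition on all observations and signs with index other
than $i$, and let $h$ be the sum of $ng$ and the other $n-1$ summands. By the
inequality above, replacing the $i$th summand by $2\varepsilon_i\ip{A}{\X}$
does not decrease the expectation. After the $n$ replacements, divide by
$n$.\qed

\subsection{Proof of Lemma~\ref{lem:matrix}}

Let $M=\sum_i\varepsilon_ie_{k(i)}e_{l(i)}^T$, and define $M'$ in the same way
with $j(i)$ in place of $l(i)$. Since $s=n\delta/(2d)$, we have
$sW=\frac t2(M-M')$ with $t=2\delta\sqrt{d_1d_2}/d\le2$. The matrices $M$ and
$M'$ have the same law, so convexity gives
\[
\E e^{s\op{W}}\le\E e^{t\op{M}}\le\E\trace e^{tH},
\qquad\text{where }
H=\begin{pmatrix}0&M\\M^T&0\end{pmatrix}=\sum_i\varepsilon_iH_i.
\]
The second inequality holds because $\op{M}$ is an eigenvalue of the symmetric
matrix $H$. Here $H_i$ is the adjacency matrix of the single edge joining user
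$k(i)$ to item $l(i)$, in the graph on all $2d$ users and items. This edge
contains any given vertex with probability at most $p=1/\min(d_1,d_2)$.

Fix a vertex $v$ and indices $i_1,\dots,i_m$. Apply
$H_{i_1},\dots,H_{i_m}$ successively to $e_v$. Each factor moves the current
vertex across its edge if the edge contains that vertex, and gives zero
otherwise. When an index occurs for the first time, its edge is independent of
the walk so far, so the walk survives that step with conditional probability at
most $p$. Summing over $v$,
\[
\E\trace(H_{i_m}\cdots H_{i_1})\le2d\,p^{|\{i_1,\dots,i_m\}|}
=2d\,\E(b_{i_1}\cdots b_{i_m}),
\]
where the $b_i$ are independent Bernoulli$(p)$ variables, independent of the
signs. Multiply by $\E(\varepsilon_{i_1}\cdots\varepsilon_{i_m})\in\{0,1\}$ and
sum over the indices to get
$\E\trace H^m\le2d\,\E(\sum_i\varepsilon_ib_i)^m$. Summing the exponential
series, and using $\cosh t-1\le t^2$ on $[0,2]$, we obtain
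\[
\E\trace e^{tH}\le2d\,\big(1+p(\cosh t-1)\big)^n\le2d\,e^{npt^2}.
\]
Finally, $npt^2=4\max(d_1,d_2)(\log d)/d\le8\log d$.\qed

\subsection{Proof of Lemma~\ref{lem:nuclear}}

Let $\Theta_r$ be the singular value decomposition of $\Ts$ truncated after $r$
terms, so that $\nuc{\Ts-\Theta_r}=\tau_r$. Let $P$ and $Q$ be the orthogonal
projections onto the column and row spaces of $\Theta_r$. Write $A=A'+A''$,
where $A'=PA+(I-P)AQ$ and $A''=(I-P)A(I-Q)$. The matrix $A'$ has rank at most
$2r$ and is orthogonal to $A''$, so $\nuc{A'}\le\sqrt{2r}\,\fro{A}$. The
matrices $\Theta_r$ and $A''$ have orthogonal row spaces and orthogonal column
spaces, so their nuclear norms add. By the triangle inequality,
\[
\nuc{\Ts+A}\ge\nuc{\Theta_r}+\nuc{A''}-\nuc{A'}-\tau_r
\ge\nuc{\Ts}+\nuc{A}-2\nuc{A'}-2\tau_r,
\]
and the lemma follows.\qed

\section{Discussion}

We have derived the error bound for collaborative ranking from the mean of one
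penalized supremum. The logistic loss entered through its Lipschitz constant
and the curvature bound~\eqref{eq:curvature}. The sampling scheme entered
through~\eqref{eq:isometry} and the probability that a comparison involves a
given user or item. These are the points to check when adapting the proof to
another choice model or to one-bit matrix completion. The failure probability
is polynomially small in $d$, as in~\cite{LN}. We have not tried to reach the
exponentially small probabilities that concentration methods give in related
problems~\cite{ACL}.

\appendix
\section{Necessity of the Two Corrections}

One example serves for both. Let $q$ be a large even integer, and take
$d_1=d_2=d=q^3$, $n=d^2$, $\alpha=2$ and $a=1/q$. Then $a^2=o(\delta)$ and
$\delta=o(a)$ as $q\to\infty$. Choose unit vectors $u,v\in\R^d$ with disjoint
supports and zero sums, where $u$ has $q$ entries equal to $\pm q^{-1/2}$ and
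$v$ has $d/2$ entries equal to $\pm\sqrt{2/d}$. Let
\[
\Ts=a\,(uv^T+vu^T+vv^T).
\]
This matrix lies in $\Omega$, has rank $2$, and has $\fro{\Ts}=\sqrt3\,a\le1$.
With $r=2$, the bound~\eqref{eq:LN} asserts that $\fro{\Delta}=O(\delta)$.

\paragraph{The bound must depend on $\lambda$.}
The loss $\Loss$ is $\sqrt2\,d$-Lipschitz in the nuclear norm. For
$\lambda>\sqrt2\,d$ we thus have $\That=0$ and $\fro{\Delta}=\sqrt3\,a$, which
is not $O(\delta)$.

\paragraph{The constraint must be scaled.}
Take $\lambda=32\delta$, and suppose that the entries of $\That$ are only
required to be at most $\alpha$ in absolute value. Put
\[
G=\nabla\Loss(\Ts),\qquad S=\frac1n\sum_i|\ip{uu^T}{\X}|.
\]
Apply Lemma~\ref{lem:compare} on the unit nuclear norm ball, with $g=0$ and
$f_i(A)=\ip{A}{\nabla\ell_i(\Ts)}$. Together with Lemma~\ref{lem:matrix} and
Jensen's inequality, this gives $\E\op{G}\le\E\op{W}\le20\delta$. Also
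$\E S\le2q/d=2a^2=o(\delta)$. By Markov's inequality, with probability at least
$1/6-o(1)$ we have both $\op{G}\le3\lambda/4$ and $S\le\lambda/32$.

On this event, convexity, optimality and Lemma~\ref{lem:nuclear} give
\[
-\tfrac34\lambda\nuc{\Delta}\le\Loss(\That)-\Loss(\Ts)
\le\lambda\big(4\fro{\Delta}-\nuc{\Delta}\big),
\]
so $\nuc{\Delta}\le16\fro{\Delta}$. Suppose that $\nuc{\Delta}\le a/10$. Then
$\That+auu^T$ is feasible. Since $\nuc{\Ts}=\sqrt5\,a$ and
$\nuc{\Ts+auu^T}=2a$, adding $auu^T$ to $\That$ lowers the penalty by at least
$(\sqrt5-2.2)\lambda a>\lambda a/32$. It raises the loss by at most
$aS\le\lambda a/32$, which contradicts optimality. Hence $\fro{\Delta}>a/160$
with probability at least $1/6-o(1)$, and \eqref{eq:LN} fails for every fixed
$c_1$ once $q$ is large.

\begin{thebibliography}{99}

\bibitem{ACL} P.~Alquier, V.~Cottet and G.~Lecu\'e. Estimation bounds and sharp
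oracle inequalities of regularized procedures with Lipschitz loss functions.
\emph{Annals of Statistics}, 47, 2019. arXiv:1702.01402.

\bibitem{CLL} G.~Chinot, G.~Lecu\'e and M.~Lerasle. Robust high dimensional
learning for Lipschitz and convex losses. \emph{Journal of Machine Learning
Research}, 21, 2020. arXiv:1905.04281.

\bibitem{DPVW} M.~A. Davenport, Y.~Plan, E.~van den Berg and M.~Wootters. 1-bit
matrix completion. \emph{Information and Inference}, 3, 2014. arXiv:1209.3672.

\bibitem{KRV} V.~Kanade, P.~Rebeschini and T.~Va\v{s}kevi\v{c}ius. Exponential
tail local Rademacher complexity risk bounds without the Bernstein condition.
arXiv:2202.11461, 2022.

\bibitem{Kol} V.~Koltchinskii. Sharp oracle inequalities in low rank
estimation. arXiv:1210.1144, 2012.

\bibitem{LT} M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}.
Springer, 1991.

\bibitem{LSS} J.~Li, D.~Simchi-Levi and W.~W. Sun. Low rank for rank:
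uncertainty-aware task-specific LLM ranking under sparse pairwise comparisons.
arXiv:2605.29395, 2026.

\bibitem{LRS} T.~Liang, A.~Rakhlin and K.~Sridharan. Learning with square loss:
localization through offset Rademacher complexity. In \emph{Conference on
Learning Theory}, 2015. arXiv:1502.06134.

\bibitem{LN} Y.~Lu and S.~N. Negahban. Individualized rank aggregation using
nuclear norm regularization. arXiv:1410.0860, 2014.

\bibitem{MZ} R.~Meir and T.~Zhang. Generalization error bounds for Bayesian
mixture algorithms. \emph{Journal of Machine Learning Research}, 4:839--860,
2003.

\bibitem{NOTX} S.~Negahban, S.~Oh, K.~K. Thekumparampil and J.~Xu. Learning
from comparisons and choices. \emph{Journal of Machine Learning Research}, 19,
2018. arXiv:1704.07228.

\bibitem{NW12} S.~Negahban and M.~J. Wainwright. Restricted strong convexity
and weighted matrix completion: optimal bounds with noise. \emph{Journal of
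Machine Learning Research}, 13, 2012. arXiv:1009.2118.

\bibitem{RFP} B.~Recht, M.~Fazel and P.~A. Parrilo. Guaranteed minimum-rank
solutions of linear matrix equations via nuclear norm minimization. \emph{SIAM
Review}, 52:471--501, 2010.

\bibitem{Tropp} J.~A. Tropp. User-friendly tail bounds for sums of random
matrices. \emph{Foundations of Computational Mathematics}, 12:389--434, 2012.

\bibitem{vdG} S.~van de Geer. High-dimensional generalized linear models and
the lasso. \emph{Annals of Statistics}, 36:614--645, 2008.

\bibitem{Zhang} T.~Zhang. \emph{Mathematical Analysis of Machine Learning
Algorithms}. Cambridge University Press, 2023.

\end{thebibliography}

\end{document}
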